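# Remotest Right Bregman Projections in $L_p$: Strong Convergence and Near-Optimal Rates for the Haar System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study right Bregman projections onto a nearly most remote member of a countable family of sets in $L_p$, $1<p<\infty$. The sets have a common point, and each is defined by an interval constraint along one element of an unconditional basic sequence. We prove strong convergence without an anchor for every such sequence when $p\ge2$, and under a coefficient estimate satisfied by the Haar system when $p<2$. For homogeneous equations the method is the X-greedy algorithm, so this answers the question of Dilworth, Odell, Schlumprecht, and Zsák on its convergence for the Haar system. In that case we also prove near-optimality for all $1<p<\infty$: after $m$ times a power of $\log(1/\varepsilon)$ steps, the error is at most the larger of twice the best $m$-term error and $\varepsilon$ times the initial error. It follows that the algorithm attains every polynomial rate of best Haar approximation, with no logarithmic loss.

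## 1. Introduction

Throughout, $1<p<\infty$, $q=p/(p-1)$, and $E$ is a real $L_p$ space with dual $E^*=L_q$. For real $a$, put $\Phi(a)=|a|^p/p$ and $\varphi(a)=\Phi'(a)$. The function $f(x)=\int\Phi(x)$ has gradient $\nabla f(x)=\varphi(x)$, which is a homeomorphism of $E$ onto $E^*$. Its *Bregman distance* [1] is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{1}$$
The *right Bregman projection* of $x$ onto $K\subset E$ is the minimizer of $D_f(x,\cdot)$ over $K$, when there is exactly one.

Following Martín-Márquez, Reich, and Sabach [2], we call a mapping $T:E\to E$ with nonempty fixed point set $F(T)$

(i) *right quasi-Bregman nonexpansive* if
$$D_f(Tx,z)\le D_f(x,z),\qquad x\in E,\ z\in F(T); \tag{2}$$

(ii) *right Bregman firmly nonexpansive* if
$$\langle\nabla f(Tx)-\nabla f(Ty),(x-Tx)-(y-Ty)\rangle\ge0,\qquad x,y\in E. \tag{3}$$

Weak convergence of Picard iterates for the related class of right Bregman strongly nonexpansive mappings is studied in [3]. To obtain strong convergence for a finite family, Zegeye and Shahzad [4] proposed the anchored scheme
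$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_N\cdots T_1x_n,\qquad \alpha_n\to0,\quad\sum\alpha_n=\infty. \tag{4}$$
They give no rate. Their application to feasibility problems assumes that $\nabla f$ is weakly sequentially continuous, which fails for our $f$ on $L_p[0,1]$ when $p\ne2$.

An older strategy, already present in [1], uses no anchor and projects onto the most remote set. Hundal's example [5] shows that it can fail to converge strongly even in Hilbert space. In that setting, strong convergence holds for hyperplanes through the origin (Jones [6]) and under symmetry assumptions on the sets (Borodin and Kopecká [7]).

We consider countably many interval constraints, of the kind studied in finite dimensions by Censor and Lent [8]. Given unit vectors $g_i\in E$ and nonempty closed intervals $B_i\subset\mathbb R$, possibly degenerate or unbounded, let
$$K_i=\{z\in E:\langle\nabla f(z),g_i\rangle\in B_i\},\qquad \mathcal F=\bigcap_iK_i. \tag{5}$$
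Although $K_i$ need not be convex, its right Bregman projection $R_i$ exists and satisfies (2) and (3); see Lemma 4. Put
$$\gamma_i(x)=D_f(x,R_ix),\qquad\Gamma(x)=\sup_i\gamma_i(x). \tag{6}$$
For $x_0\in E$ and fixed $0<\theta\le1$, we study sequences satisfying
$$x_{n+1}=R_{i_n}x_n,\qquad \gamma_{i_n}(x_n)\ge\theta\,\Gamma(x_n),\qquad n\ge0. \tag{7}$$
They always exist if $\mathcal F\neq\emptyset$ and $\theta<1$.

*Remark 1.* If every $B_i=\{0\}$, then $R_ix$ is the residual of the best approximation to $x$ by a multiple of $g_i$, and $\gamma_i(x)=f(x)-f(R_ix)$. Thus (7) with $\theta=1$ is the *X-greedy algorithm*, which subtracts a best one-term approximation at each step. Its error satisfies $\|x_n\|\ge\sigma_n(x_0)$, where
$$\sigma_m(x)=\inf\Big\{\Big\|x-\sum_{i\in S}\alpha_ig_i\Big\|:|S|\le m,\ \alpha_i\in\mathbb R\Big\}. \tag{8}$$

Livshits [9] showed that the X-greedy algorithm can diverge in a smooth Banach space. Weak convergence was proved in [10] under a geometric condition that excludes $L_p[0,1]$ for $p\neq2$. Ganichev and Kalton [11] proved convergence in $L_p$ of the dual greedy algorithm, which has a different selection rule. Dilworth, Odell, Schlumprecht, and Zsák [12] proved that the X-greedy algorithm terminates on initial segments of the Haar system. They asked whether it converges, strongly or even weakly, for the full system.

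This leads to the following question: *can remotest right Bregman projections in $L_p$ converge strongly without an anchor, and can they compete with the best possible approximation?*

We answer both parts affirmatively for the Haar system, and the first part for the following larger class.

*Definition 2.* A normalized unconditional basic sequence $\{g_i\}$ in $E$ is *admissible* if either $p\ge2$, or $p<2$ and there is a constant $C$ such that, for all finite sums,
$$\sum_{i\in S}|\alpha_i|\le C|S|^{1/q}\Big\|\sum_{i\in S}\alpha_ig_i\Big\|. \tag{9}$$

Theorem 10 shows that (7) converges strongly whenever $\{g_i\}$ is admissible and $\mathcal F\ne\emptyset$. Our principal result, Theorem 11, concerns the Haar system with every $B_i=\{0\}$. For $0<\eta\le1$, it gives an exponent $\kappa=\kappa(p,\theta,\eta)$ such that
$$\|x_n\|\le\max\{(1+\eta)\sigma_m(x_0),\,2^{-k}\|x_0\|\}\qquad\text{whenever } n\ge mk^\kappa, \tag{10}$$
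for all integers $m\ge1$ and $k\ge2$.

The closest estimates of this type are due to Temlyakov and concern other procedures. Keeping the $m$ largest terms of the Haar expansion gives error at most $C\sigma_m$ [13]. The Chebyshev greedy algorithm, which reoptimizes all selected coefficients at every step, reaches error $C\sigma_m$ within $Cm$ steps for $p\le2$ and within $Cm^{2/q}$ steps for $p>2$ [14]. By contrast, a step of (7) changes only one coefficient, and it can create a coefficient that was absent from $x_0$. The main task is to control this loss of sparsity.

## 2. Preliminaries

Positive constants $c,C$ may depend on $p$, $\theta$, and $\{g_i\}$. Further dependence is shown by a subscript. We put
$$\nu=\min\{p,2\},\qquad d(a,b)=\Phi(a)-\Phi(b)-\varphi(b)(a-b),$$
so that $D_f(x,y)=\int d(x,y)$. We use the convention $0^0=1$. The first lemma collects standard scalar estimates.

**Lemma 3.** *For real $a\ne b$ and $0<u\le1$,*

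(i) $c(|a|+|b|)^{p-2}(a-b)^2\le d(a,b)\le C(|a|+|b|)^{p-2}(a-b)^2$;

(ii) $d(a,b)\le C\big(|a-b|^p+\min\{|a|,|b|\}^{p-\nu}|a-b|^\nu\big)$;

(iii) $|a-b|^p+|\Phi(a)-\Phi(b)|\le C_0\big(u|a|^p+u^{-1}d(a,b)\big)$, *where $C_0$ depends only on $p$*;

(iv) $|\varphi(a)-\varphi(b)|\le\frac12|b|^{p-1}+C|a-b|^{p-1}$.

*Proof.* For (i) and (iv), the case $b=0$ is immediate, and otherwise we may scale to $b=1$. The ratio of the two expressions in (i) is positive and continuous for $a\ne1$, with positive finite limits at $1$ and $\pm\infty$. The left side of (iv) is at most $1/2$ near $a=1$ and at most $C|a-1|^{p-1}$ elsewhere.

Part (ii) follows from (i) and $|a-b|\le|a|+|b|\le2\min\{|a|,|b|\}+|a-b|$.

Each term on the left of (iii) is at most $(|a|+|b|)^{p-1}|a-b|$. If $|a-b|\le u|a|$, this is at most $3^{p-1}u|a|^p$. Otherwise $|a|+|b|\le3|a-b|/u$, and (i) applies. □

Write $\beta_i(x)=\operatorname{dist}(\langle\nabla f(x),g_i\rangle,B_i)$. The next lemma is the familiar description of a projection onto an interval constraint (compare [2, 8]).

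**Lemma 4.** *Let $b$ be the point of $B_i$ nearest to $\langle\nabla f(x),g_i\rangle$. Then $R_ix=x-tg_i$, where $t$ is the unique solution of $\langle\nabla f(x-tg_i),g_i\rangle=b$. We have $b=\max B_i$ if $t>0$, and $b=\min B_i$ if $t<0$. For $z\in K_i$,*
$$D_f(x,z)=\gamma_i(x)+D_f(R_ix,z)+t\big(b-\langle\nabla f(z),g_i\rangle\big), \tag{11}$$
*and the last term is nonnegative. Moreover, for $s\ge0$,*
$$s\beta_i(x)\le\gamma_i(x)+C\int\big(|sg_i|^p+|x|^{p-\nu}|sg_i|^\nu\big). \tag{12}$$

*Proof.* The map $s\mapsto\langle\nabla f(x-sg_i),g_i\rangle$ is a decreasing homeomorphism of $\mathbb R$. This gives $t$ and the assertions about its sign. Expanding (1) gives (11) with $x-tg_i$ in the role of $R_ix$, and this identifies $x-tg_i$ as the unique right projection.

The concave function $s\mapsto f(x)-f(x-sg_i)-sb$ is stationary at $t$, where its value is $\gamma_i(x)$. Hence
$$\gamma_i(x)=\max_{s\in\mathbb R}\big\{s(\langle\nabla f(x),g_i\rangle-b)-D_f(x-sg_i,x)\big\}.$$
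Now (12) follows from Lemma 3(ii). □

Identity (11) gives (2) for $R_i$. Adding its last terms for the pairs $(x,R_iy)$ and $(y,R_ix)$ gives (3).

**Lemma 5.** *Let $\{g_i\}$ be admissible. Suppose that $N\geq1$, $|S|\le N$, $\|x\|\le A$, and $\|\sum_{i\in S}\alpha_ig_i\|\le A$. Then, for $0<u\le1$,*
$$\sum_{i\in S}|\alpha_i|\beta_i(x)\le C_A\big(N\Gamma(x)/u+u^{\nu-1}\big). \tag{13}$$

*Proof.* Let $p\ge2$ and put $\psi=(\sum_S|\alpha_ig_i|^2)^{1/2}$. Averaging over signs and using unconditionality gives $\|\psi\|\le CA$. Summing (12) with $s=u|\alpha_i|$, we obtain
$$u\sum_S|\alpha_i|\beta_i(x)\le N\Gamma(x)+C\int\big(u^p\psi^p+u^2|x|^{p-2}\psi^2\big)\le N\Gamma(x)+C_Au^2.$$
If $p<2$, then (12) with $s=uN^{-1/p}$ gives $\beta_i(x)\le CN^{-1/q}(N\Gamma(x)/u+u^{p-1})$. Now apply (9). □

**Lemma 6.** *Let $\{g_i\}$ be admissible, let every $B_i=\{0\}$, and let $0<\eta\le1$ and $N\geq 1$. If $\|x\|>(1+\eta)\sigma_N(x)$, then $\Gamma(x)\ge c_\eta f(x)/N$.*

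*Proof.* By homogeneity, assume $\|x\|=1$. Choose an $N$-term sum $v=\sum\alpha_ig_i$ with $\|x-v\|<1/(1+\eta)$. Then $\|v\|\le2$ and
$$\sum|\alpha_i|\beta_i(x)\ge\langle\nabla f(x),v\rangle\ge1-\|x-v\|\ge\eta/2.$$
Apply (13) with $u$ sufficiently small in terms of $\eta$. □

For a dyadic interval $I\subset[0,1)$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The *Haar system* consists of the constant $1$ and the functions $|I|^{-1/p}h_I$.

**Lemma 7** (see [13, 15]). *The Haar system is admissible in $L_p[0,1)$ for every $1<p<\infty$.*

*Proof.* It is an unconditional basis [15]. Its biorthogonal functions $g_i^*$ are $1$ and $|I|^{-1/q}h_I$. Summing a geometric series at each point gives $\sum_S|g_i^*|\le C(\sum_S|g_i^*|^q)^{1/q}$. Hence $\|\sum_S\pm g_i^*\|_q\le C|S|^{1/q}$, and (9) follows by duality. □

By *the Haar case* we mean that $E=L_p[0,1)$, that $\{g_i\}$ is the Haar system, and that every $B_i=\{0\}$.

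We use partitions into dyadic rings, a device of Cohen, DeVore, Petrushev, and Xu [16]. A *ring* is a set $H\setminus J$, where $H$ is a dyadic interval and $J$ is either empty or a dyadic interval strictly inside $H$. Every ring contains a dyadic interval of at least half its measure. If $J\ne\emptyset$, the *links* of the ring are the dyadic intervals $I$ with $J\subsetneq I\subset H$. If $J=\emptyset$, there are no links.

Call a finite family $\mathcal T$ of dyadic intervals *closed* if it contains $[0,1)$ and, with any two members, the smallest dyadic interval containing both. For each half $H\notin\mathcal T$ of a member of $\mathcal T$, let $J$ be the largest member of $\mathcal T$ inside $H$, or $\emptyset$ if there is none. The resulting sets $H\setminus J$ are the *rings of $\mathcal T$*.

**Lemma 8.** (i) *Any $N$ dyadic intervals belong to a closed family with at most $2N+1$ members.*

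(ii) *The rings of a closed family $\mathcal T$ partition $[0,1)$ into at most $2|\mathcal T|$ sets. Every $h_I$ with $I\in\mathcal T$ is constant on each of them.*

(iii) *If a dyadic interval $I\notin\mathcal T$ contains a member of a closed family $\mathcal T$, then it is a link of exactly one ring of $\mathcal T$, and $\mathcal T\cup\{I\}$ is closed.*

*Proof.* For (i), add $[0,1)$ and every dyadic interval both of whose halves contain a given interval. The latter are the branching vertices of a tree with at most $N$ leaves.

For (ii), assign each point to the smallest member of $\mathcal T$ containing it, and then to the appropriate half $H$. A member of $\mathcal T$ is disjoint from $H$, strictly contains $H$, or lies in $J$. In each case its Haar function is constant on $H\setminus J$.

For (iii), take the smallest member containing $I$, and let $H$ be its half containing $I$. The corresponding $J$ meets $I$ and does not contain it, so $I$ is a link. Any ring having $I$ as a link contains $I\setminus J$, which gives uniqueness. Finally, if $I'\in\mathcal T$ is disjoint from $I$, then the smallest dyadic interval containing $I\cup I'$ is also the smallest containing $J\cup I'$. □

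Write $\operatorname{av}_I$ for the average over $I$. Put $\rho=\max\{1,p-1\}$ and
$$Mx(t)=\sup_{I\ni t}\big(\operatorname{av}_I|x|^\rho\big)^{1/\rho},$$
where $I$ is dyadic. Then $|x|\le Mx$ almost everywhere. Since $\rho<p$, Doob's inequality gives $\|Mx\|\le C\|x\|$.

The bound in the next lemma does not depend on the number of functions involved.

**Lemma 9.** *In the Haar case, fix a partition of $[0,1)$ into $N$ rings, a number $\gamma>0$, and $0\le\psi\in E$. Let $\mathcal Z\subset E$ be finite and nonempty. Suppose that each $z\in\mathcal Z$ satisfies $\Gamma(z)\le\gamma$ and $|z-v_z|\le\psi$, where $v_z$ is constant on each ring. Then $X=\max_{z\in\mathcal Z}|z|$ satisfies*
$$\|X\|^p\le C(N\gamma+\|\psi\|^p). \tag{14}$$

*Proof.* Fix a ring $G$ and a dyadic interval $Q\subset G$ with $|Q|\ge|G|/2$. Put $\tau=(\gamma/|Q|)^{1/p}$ and $\mu=\inf_QMX$.

Let $I\supset Q$ be dyadic with $|I|=2^j|Q|$. Since $p-\nu\le\rho$, inequality (12) gives, for $z\in\mathcal Z$ and $s>0$,
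$$|\operatorname{av}_I(\varphi(z)h_I)|\le\frac{\gamma}{s|I|}+C\big(s^{p-1}+\mu^{p-\nu}s^{\nu-1}\big).$$
The same holds for $I=[0,1)$ with $1$ in place of $h_I$. For $s=2^{-j/2}\tau$, the right side is at most $C2^{-j(\nu-1)/2}(\tau^{p-1}+\mu^{p-\nu}\tau^{\nu-1})$. Since
$$\operatorname{av}_Q\varphi(z)=\int_0^1\varphi(z)+\sum_{I\supsetneq Q}\pm\operatorname{av}_I(\varphi(z)h_I),$$
we obtain
$$|\operatorname{av}_Q\varphi(z)|\le C\big(\tau^{p-1}+\mu^{p-\nu}\tau^{\nu-1}\big). \tag{15}$$

Let $\xi$ be the value of $v_z$ on $G$. Lemma 3(iv) gives
$$|\xi|^{p-1}\le2|\operatorname{av}_Q\varphi(z)|+C\operatorname{av}_Q\psi^{p-1}.$$
By (15), Young's inequality, and Jensen's inequality, for every $u>0$ we have
$$|\xi|^p\le u\mu^p+C_u\tau^p+C\operatorname{av}_Q\psi^p.$$
This bound is independent of $z$. Therefore
$$\int_GX^p\le Cu\int_G(MX)^p+C_u\gamma+C\int_G\psi^p.$$
Sum over the rings, apply Doob's inequality, and take $u$ small enough to absorb the first term. □

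## 3. Main Results

**Theorem 10.** *Let $\{g_i\}$ be admissible, let $K_i$ be given by (5), and assume that $\mathcal F\ne\emptyset$. Then every sequence satisfying (7) converges strongly to a point of $\mathcal F$. If each $B_i$ is a singleton, the limit is the right Bregman projection of $x_0$ onto $\mathcal F$.*

*Proof.* Write $x_{n+1}=x_n-t_ng_{i_n}$, and let $b_n$ be the corresponding number in Lemma 4. Fix $z\in\mathcal F$. By (11), $D_f(x_n,z)$ is nonincreasing, so $\{x_n\}$ is bounded. Summing (11) also gives
$$\sum_n\Gamma(x_n)<\infty,\qquad\sum_nt_n\big(b_n-\langle\nabla f(z),g_{i_n}\rangle\big)<\infty. \tag{16}$$

Let $\alpha_i^\pm=\sum_{n:i_n=i}\max\{\pm t_n,0\}$ and $\omega_i=\min\{\alpha_i^+,\alpha_i^-\}$. If $\omega_i>0$, then $B_i$ is bounded. Positive steps end at its upper endpoint and negative steps at its lower endpoint. The terms with $i_n=i$ in the second series therefore total at least $\omega_i|B_i|$, where $|B_i|$ denotes length. With the convention $0\cdot\infty=0$, we obtain
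$$\sum_i\omega_i|B_i|<\infty. \tag{17}$$

We select a subsequence in the manner of Jones [6]. By (16) and reflexivity, there is an infinite set $\mathcal N$ of indices along which
$$n\Gamma(x_n)\to0,\qquad x_n\rightharpoonup\bar x,\qquad\nabla f(x_n)\rightharpoonup\bar y.$$
Lemma 5 with $N=1$ gives $\beta_i(x_n)\to0$. Hence $\langle\bar y,g_i\rangle\in B_i$ for every $i$.

Write $x_0-x_n=\sum\alpha_i(n)g_i$ and $x_0-\bar x=\sum\bar\alpha_ig_i$. Then $\alpha_i(n)\to\bar\alpha_i$ along $\mathcal N$. Let $\tilde\alpha_i(n)$ be the point nearest to $\alpha_i(n)$ in the segment joining $0$ and $\bar\alpha_i$, and put
$$e_i(n)=\alpha_i(n)-\tilde\alpha_i(n),\qquad u_n=\sum_ie_i(n)g_i.$$
The sum $u_n$ has at most $n$ nonzero terms, and $e_i(n)\to0$ along $\mathcal N$ for each $i$. Since $|\tilde\alpha_i(n)|\le|\bar\alpha_i|$, unconditionality makes the tails of $\sum\tilde\alpha_i(n)g_i$ uniformly small. Consequently,
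$$\|x_n+u_n-\bar x\|\to0\quad\text{along }\mathcal N. \tag{18}$$
In particular, $u_n$ is bounded along $\mathcal N$.

If $|B_i|>0$, then $\omega_i<\infty$ by (17). Since $\alpha_i(n)$ is bounded, both $\alpha_i^\pm$ are then finite, and $\bar\alpha_i=\alpha_i^+-\alpha_i^-$. From $-\alpha_i^-\le\alpha_i(n)\le\alpha_i^+$ we get $|e_i(n)|\le\omega_i$ for these $i$. Now
$$|\langle\nabla f(x_n)-\bar y,u_n\rangle|\le\sum_i|e_i(n)|\,|B_i|+\sum_i|e_i(n)|\beta_i(x_n).$$
Along $\mathcal N$, the first sum tends to zero by (17) and dominated convergence. The second tends to zero by Lemma 5 with $N=n$.

Together with (18), this gives $\langle\nabla f(x_n),x_n-\bar x\rangle\to0$ along $\mathcal N$. Convexity yields $\limsup_{\mathcal N}f(x_n)\le f(\bar x)$. By uniform convexity, $x_n\to\bar x$ along $\mathcal N$. Thus $\bar y=\nabla f(\bar x)$ and $\bar x\in\mathcal F$. The nonincreasing sequence $D_f(x_n,\bar x)$ must therefore tend to zero. Lemma 3(iii) now gives strong convergence of the whole sequence.

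If the $B_i$ are singletons and $z\in\mathcal F$, then $\nabla f(\bar x)-\nabla f(z)$ annihilates $x_0-\bar x$. Hence $D_f(x_0,z)=D_f(x_0,\bar x)+D_f(\bar x,z)$, which identifies the limit. □

**Theorem 11.** *Consider the Haar case, with $1<p<\infty$, and let $0<\theta,\eta\le1$. There is an integer $\kappa=\kappa(p,\theta,\eta)$ such that every sequence satisfying (7) obeys*
$$\|x_n\|\le\max\{(1+\eta)\sigma_m(x_0),\,2^{-k}\|x_0\|\}$$
*for all integers $m\ge1$, $k\ge2$, and $n\ge mk^\kappa$.*

*Proof.* Recall that
$$f(x_n)-f(x_{n+1})=D_f(x_n,x_{n+1})\ge\theta\Gamma(x_n). \tag{19}$$
We first show that there is $k_0=k_0(p,\theta)\geq2$ such that, for $k\ge k_0$ and $N=mk^{14}$,
$$\|x_N\|\le\max\{k^{28}\sigma_m(x_0),\,2^{-k}\|x_0\|\}. \tag{20}$$
The idea is that, although $mk^{14}$ steps are taken, most iterates stay close to step functions with only $Cmk^{12}$ pieces.

Suppose that (20) fails, and scale so that $\|x_N\|=1$. Then, for $0\le n\le N$,
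$$1\le\|x_n\|<2^k,\qquad x_n=v_n+r,\qquad\|r\|<k^{-28}. \tag{21}$$
Here $r$ is fixed, $v_0$ is an $m$-term Haar sum, and $v_n=v_0+x_n-x_0$.

Say that time $n$ *uses* $I$ if $g_{i_n}$ is a multiple of $h_I$. Let $\mathcal S$ consist of the intervals that occur in $v_0$ or are used at a time $n<N$. Thus $|\mathcal S|\le2N$.

*Step 1: a common majorant.* Since $v_n$ has at most $2N$ terms, Lemma 6 and (21) give
$$\Gamma(x_n)\ge cf(x_n)/N,\qquad n\le N. \tag{22}$$
Call $n<N$ *regular* if $\Gamma(x_n)\le f(x_n)/m$. An irregular step multiplies $f$ by at most $1-\theta/m$. By (21), there are at most $Ckm$ irregular times. For large $k$, at least $N/2$ times are therefore regular.

By Lemma 8, there is one partition into at most $10N$ rings on which all the $v_n$ are constant. Apply Lemma 9 to the normalized regular iterates, with $\gamma=1/m$ and $\psi=|r|$. We obtain
$$X:=\max_{n\text{ regular}}\frac{|x_n|}{\|x_n\|},\qquad\|X\|^p\le Ck^{14}. \tag{23}$$

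*Step 2: the family $\mathcal S$ has at most $Ckm$ minimal members.* Let $I$ be minimal in $\mathcal S$ under inclusion. Suppose that it does not occur in $v_0$ and is never used at an irregular time. At the first time $n$ that uses $I$, the function $v_n$ is constant on $I$.

The function equal to $v_n$ on $I$ and to $x_n$ elsewhere therefore belongs to $K_{i_n}$. Since $R_{i_n}$ is the right Bregman projection onto this set, Lemma 3(ii) gives
$$\theta\Gamma(x_n)\le\int_Id(x_n,v_n)\le C\int_I\big(|r|^p+|x_n|^{p-\nu}|r|^\nu\big).$$
Dividing by $\|x_n\|^p\ge1$ and using (22), we find
$$\frac cN\le\int_I\big(|r|^p+X^{p-\nu}|r|^\nu\big).$$
Minimal members are disjoint. By (21), (23), and Hölder's inequality, the number of such $I$ is at most
$$CN\big(\|r\|^p+\|X\|^{p-\nu}\|r\|^\nu\big)\le Cm.$$
There are at most $Ckm$ other minimal members.

*Step 3: a partition with few steps in each ring.* Choose a closed family of size at most $Ckm$ containing the minimal members of $\mathcal S$, the intervals of $v_0$, and the intervals used at irregular times.

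For each of its rings, go through the links from largest to smallest, keeping a running total of the number of times $n<N$ that use them. Whenever the total exceeds $k^{14}$, add the current link to the family and reset the total to zero. Altogether this adds at most $N/k^{14}=m$ intervals.

By Lemma 8, the resulting family $\mathcal T$ is closed and has at most $Ckm$ rings. Each ring $G=H\setminus J$ of $\mathcal T$ has these properties:

(a) $v_0$ is constant on $G$;

(b) its links are used at most $k^{14}$ times in total, always at regular times;

(c) every member of $\mathcal S$ contained in $H$ is a link of $G$ or is contained in $J$.

For (c), such a member contains a minimal member of $\mathcal S$, which belongs to $\mathcal T$ and hence lies in $J$.

If $J\ne\emptyset$, list the dyadic intervals between $H$ and $J$ as
$$H=Q_0\supset Q_1\supset\dots\supset Q_\ell=J,\qquad |Q_j|=2^{-j}|H|.$$
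Put $U_j=Q_j\setminus Q_{j+1}$ for $0\le j<\ell$. By (c), every $v_n$ is constant on each $U_j$. If $J=\emptyset$, every $v_n$ is constant on $G$.

Call $G$ *long* if $J\neq\emptyset$ and $\ell>2k^{11}$. Its *core* is then $Q_{k^{11}}\setminus Q_{\ell-k^{11}}$.

*Step 4: regular iterates are small on the cores.* We use a slowly varying exponential weight, as in Davies's method for heat kernel bounds [17]. Fix a long ring $G$ and put
$$Y=2^kMX,\qquad e_G=\int_GY^p,\qquad\delta=2^{-k^2/p}.$$
For regular $n$, we have $|x_n|\le Y$ and
$$\big(\operatorname{av}_{Q_j}|x_n|^\rho\big)^{1/\rho}\le\inf_{U_j}Y\le(2e_G/|Q_j|)^{1/p},\qquad0\le j<\ell. \tag{24}$$
Define $w=0$ outside $G$ and $w=w_j$ on $U_j$, where
$$w_j=2^{-k^{-9}\operatorname{dist}(j,\,[k^{11},\,\ell-k^{11}])}.$$
Then $0\le w\le1$, and $w=1$ on the core. Moreover,
$$w_j\le2\delta^p\quad\text{if }j\le k^2\text{ or }j\ge\ell-k^2, \tag{25}$$
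$$|w_{j'}-w_j|\le k^{-7}w_j,\quad w_j\le2w_{j'}\quad\text{if }|j'-j|\le k^2. \tag{26}$$
Since $|Q_{k^2}|=\delta^p|H|$, (25) gives
$$\int w\le3\delta^p|H|. \tag{27}$$
We estimate $W(x)=\int w\Phi(x)$ in three situations.

*Before any link has been used.* Let $n$ be regular, and suppose that no earlier time uses a link of $G$. By (a) and (c), $v_n$ has a constant value $\xi$ on $G$. We have $|\xi|^p|H|\le C(e_G+\int_G|r|^p)$. Hence (27) gives
$$W(x_n)\le C\Big(\delta e_G+\int_G|r|^p\Big). \tag{28}$$

*At a step using a link.* Suppose that time $n$ uses $Q_j$ with $j<\ell$. Then $n$ is regular, and $x_{n+1}=x_n-th_{Q_j}$. The projection equation reads $\operatorname{av}_{Q_j}\varphi(x_nh_{Q_j}-t)=0$. By Lemma 3(iv) and (24),
$$|t|\le C\big(\operatorname{av}_{Q_j}|x_n|^{p-1}\big)^{1/(p-1)}\le C(e_G/|Q_j|)^{1/p}.$$
The function $\zeta=\Phi(x_{n+1})-\Phi(x_n)$ is supported in $Q_j$ and satisfies $|\zeta|\le|t|(|x_n|+|t|)^{p-1}$. Using (24) again, we get
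$$\int_{Q_{j'}}|\zeta|\le C2^{-(j'-j)/p}e_G,\qquad j\le j'<\ell. \tag{29}$$

If $j\ge\ell-k^2$, then (25) and (29) give $\int w\zeta\le C\delta e_G$.

Otherwise, put $V=Q_j\setminus Q_{j+k^2}$ and $\Delta=D_f(x_n,x_{n+1})$. By (19), $\int\zeta=-\Delta$. From (26), (29), and Lemma 3(iii), we obtain, for $0<u\le1$,
$$\begin{aligned}
\int w\zeta&=-w_j\Delta+\int_{Q_j}(w-w_j)\zeta\\
&\le-w_j\Delta+k^{-7}w_j\int_V|\zeta|+C\delta e_G\\
&\le-w_j\Delta+C_0k^{-7}w_j\Big(u\int_V|x_n|^p+u^{-1}\Delta\Big)+C\delta e_G.
\end{aligned}$$
Take $u=C_0k^{-7}$, which is at most $1$ for large $k$. The terms containing $\Delta$ cancel, and $w_j\le2w$ on $V$. Thus, in both cases,
$$W(x_{n+1})\le(1+Ck^{-14})W(x_n)+C\delta e_G. \tag{30}$$

*Between steps using links.* Suppose that $n$ uses a link of $G$, that $n'>n$ is regular, and that no time strictly between them uses a link of $G$. By (c), each intervening step adds either a function constant on $H$ or a mean-zero function supported in $J$. Hence $x_{n'}-x_{n+1}$ equals a constant $\xi$ on $G$, namely
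$$\xi=\operatorname{av}_H(x_{n'}-x_{n+1})=\operatorname{av}_H(x_{n'}-x_n).$$
By (24), $|\xi|\le C(e_G/|H|)^{1/p}$. Convexity, Hölder's inequality, and (27) yield
$$W(x_{n'})-W(x_{n+1})\le|\xi|\int wY^{p-1}\le|\xi|\Big(\int w\Big)^{1/p}e_G^{1/q}\le C\delta e_G. \tag{31}$$

By (b), every regular time is reached from (28) by at most $k^{14}$ applications of (30) and (31). Since $(1+Ck^{-14})^{k^{14}}$ is bounded independently of $k$,
$$W(x_n)\le C\Big(\int_G|r|^p+k^{14}\delta e_G\Big)\qquad\text{for every regular }n.$$
Let $\Omega$ be the union of the cores. By (23), $\sum_Ge_G\le\|Y\|^p\le C2^{kp}k^{14}$. Summing over the long rings, we conclude that
$$\int_\Omega|x_n|^p\le C\big(k^{-28p}+k^{28}2^{kp-k^2/p}\big)\qquad\text{for every regular }n. \tag{32}$$
The right side tends to zero as $k\to\infty$, independently of $m$ and $x_0$.

*Step 5: proof of (20).* Refine the rings of $\mathcal T$ as follows. Keep each ring without links and each core as a single piece, and take all remaining $U_j$ as separate pieces. This is a partition into at most $Ckm(2k^{11}+1)\le Cmk^{12}$ rings. The function $v_n1_{\Omega^c}$ is constant on each piece, and
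$$|x_n-v_n1_{\Omega^c}|\le|r|+|x_n|1_\Omega.$$
For regular $n$, Lemma 9 applied to the single function $x_n$ gives
$$\|x_n\|^p\le Cmk^{12}\Gamma(x_n)+C\Big(\|r\|^p+\int_\Omega|x_n|^p\Big).$$
By (21) and (32), the last term is at most $1/2\le\|x_n\|^p/2$ for large $k$. Therefore $\Gamma(x_n)\ge cf(x_n)/(mk^{12})$.

There are at least $mk^{14}/2$ regular times, so (19) gives
$$f(x_N)\le e^{-ck^2}f(x_0).$$
For large $k$, this contradicts $f(x_N)>2^{-kp}f(x_0)$. All lower bounds imposed on $k$ depend only on $p$ and $\theta$. This proves (20).

*Step 6: removal of the factor $k^{28}$.* Let $k\ge k_0$, $N=mk^{14}$, and $n\ge N$. We may suppose that $\|x_n\|>(1+\eta)\sigma_m(x_0)$. The norms are nonincreasing and $\sigma_{m+j}(x_j)\le\sigma_m(x_0)$. Hence Lemma 6 and (19) give
$$f(x_{j+1})\le\Big(1-\frac{c_\eta}{m+j}\Big)f(x_j),\qquad j<n.$$
It follows that $\|x_n\|\le(2N/n)^\lambda\|x_N\|$ for some $\lambda=\lambda(p,\theta,\eta)>0$.

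Put $\kappa_0=15+28/\lambda$. If $n\ge mk^{\kappa_0}$, then $\|x_n\|\le k^{-28}\|x_N\|$, and the assertion follows from (20). Finally, choose an integer $\kappa\ge\kappa_0$ with $2^\kappa\ge k_0^{\kappa_0}$. The cases $2\le k<k_0$ then follow from the case $k=k_0$. □

Restarting Theorem 11 at later iterates removes the logarithmic loss for polynomial rates.

**Corollary 12.** *In the Haar case, every sequence satisfying (7) obeys, for all $s>0$ and $n\ge1$,*
$$\|x_n\|\le C_s\,n^{-s}\max\Big\{\|x_0\|,\ \max_{1\le m\le n}m^s\sigma_m(x_0)\Big\}. \tag{33}$$

*Proof.* Take $\eta=1$, and choose $k\geq2$ so that $L=1+2k^\kappa$ satisfies $L^s\le2^k$. Apply Theorem 11 to the sequence starting at $x_n$, with $m=2n$. Since $\sigma_{2n}(x_n)\le\sigma_n(x_0)$, we get
$$(Ln)^s\|x_{Ln}\|\le\max\{2L^sn^s\sigma_n(x_0),\ n^s\|x_n\|\}.$$
Induction gives (33) when $n$ is a power of $L$. Monotonicity of $\|x_n\|$ gives it for all $n$. □

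## 4. Applications

### 4.1. The X-Greedy Algorithm

Let $\{g_i\}$ be a normalized basis of $L_p[0,1]$, and let every $B_i=\{0\}$. Then $\mathcal F=\{0\}$. The basis is weakly null by reflexivity, and
$$\gamma_i(x)\le2\|x\|\,|\langle\nabla f(x),g_i\rangle|.$$
Thus the supremum in (6) is attained, and the X-greedy algorithm can always be run. Theorem 10, Lemma 7, Theorem 11, and Corollary 12 give the following result, which in particular answers the question of [12].

**Theorem 13.** *Let $\{x_n\}$ be the residuals of the X-greedy algorithm for $x_0\in L_p[0,1]$, with ties broken arbitrarily.*

(i) *If $2\le p<\infty$, then $\|x_n\|\to0$ for every normalized unconditional basis.*

(ii) *If $1<p<\infty$, then $\|x_n\|\to0$ for every normalized basis equivalent to the Haar system.*

(iii) *For the Haar system itself and $1<p<\infty$, inequality (10) holds, and for every $s>0$,*
$$\|x_n\|=O(n^{-s})\quad\Longleftrightarrow\quad\sigma_n(x_0)=O(n^{-s}).$$

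### 4.2. Convex Feasibility Problems

Let $f^*(y)=\|y\|_q^q/q$ on $E^*$, and consider the closed convex sets
$$\mathcal C_i=\{y\in E^*:\langle y,g_i\rangle\in B_i\}.$$
Let $P_iy$ be the usual left Bregman projection, that is, the minimizer of $D_{f^*}(\cdot,y)$ over $\mathcal C_i$.

**Theorem 14.** *Let $\{g_i\}$ be admissible in $E$, let $\bigcap_i\mathcal C_i\ne\emptyset$, and let $0<\theta\le1$. Suppose that $y_0\in E^*$ and*
$$y_{n+1}=P_{i_n}y_n,\qquad D_{f^*}(y_{n+1},y_n)\ge\theta\sup_iD_{f^*}(P_iy_n,y_n).$$
*Then $\{y_n\}$ converges strongly to a point of $\bigcap_i\mathcal C_i$. If every $B_i$ is a singleton and $y_0=0$, the limit is the solution of least norm.*

*Proof.* We have $\mathcal C_i=\nabla f(K_i)$ and $D_{f^*}(\nabla f(z),\nabla f(x))=D_f(x,z)$. Hence $P_i\nabla f=\nabla fR_i$, and $x_n=(\nabla f)^{-1}y_n$ satisfies (7). Apply Theorem 10 and the continuity of $\nabla f$. The last assertion follows because $D_{f^*}(y,0)=f^*(y)$. □

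*Remark 15.* For the constraints (5) along an admissible sequence, Theorems 10 and 14 provide the strong convergence sought in [4]. They allow countably many sets and need neither an anchor nor weak continuity of the gradient. They do not cover general right Bregman strongly nonexpansive mappings, arbitrary dictionaries, or unconditional bases that fail (9) when $p<2$. The rates are proved only in the Haar case. We have not optimized $\kappa$, and for $p\ne2$ we do not know whether the factor $k^\kappa$ in (10) can be replaced by a constant.
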